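# Limits of Separate Nuisance Function Tuning for Estimating a Doubly Robust Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double machine learning fits a treatment regression and an outcome regression separately and averages the product of their residuals. For the expected conditional covariance over known Hölder classes, McGrath and Mukherjee showed that suitable tuning and sample splitting make this recipe minimax optimal. We show that optimality in root mean squared error can fail once the relevant covariates or the smoothness are unknown, whatever the learning algorithms, the tuning and the sample splitting.

Suppose that the responses are bounded and the covariates form $J\asymp n^\gamma$ independent uniform blocks of dimension $d$. The outcome regression is a $\beta$-Hölder function of one unknown block, the regression of the treatment on each block is $\alpha$-Hölder, and $\alpha+\beta>d/2$. A change-in-estimate rule then attains the rate $n^{-1/2}$. We determine, up to a logarithmic factor, the best rate for separately trained estimators. It is polynomially slower than $n^{-1/2}$ exactly when $\alpha<d/4$, $\beta<d/2$ and $\gamma>1-d/(2\alpha+2\beta)$.

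The lower bound also covers outcome-blind weighting and higher-order corrections with prespecified bases, and it allows the two learners to exchange $n^\delta$ bits for a small $\delta>0$. We obtain related gaps for an unknown categorical confounder and, in part of the low regularity regime, for unknown smoothness.

## 1. Introduction

Much of the appeal of double machine learning [5] lies in its modularity. One algorithm regresses the treatment on the covariates, another regresses the outcome on the covariates, and a fixed formula combines the two fits. It is natural to ask whether this division of labor costs anything statistically.

We study the question for the expected conditional covariance. We observe $n$ independent copies of $(X,A,Y)\sim P$ and wish to estimate
$$
\psi(P)=E[\operatorname{Cov}(A,Y\mid X)]=E[AY]-E[p(X)b(X)],
$$
where $p(x)=E[A\mid X=x]$ and $b(x)=E[Y\mid X=x]$. The standard estimator is
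$$
\frac1n\sum_{i=1}^n\{A_i-\hat p(X_i)\}\{Y_i-\hat b(X_i)\}.\tag{1}
$$

When the learners are tuned for prediction, (1) can be suboptimal. Newey and Robins [18], McGrath and Mukherjee [17] and McClean et al. [16] traced this defect to the tuning. In particular, [17] shows that, for a known covariate density, appropriate undersmoothing, oversmoothing and sample splitting make (1) minimax optimal over every pair of Hölder classes. These results suggest that modularity might be free, provided each learner is tuned with the functional in mind.

We show that it is not. Our lower bounds apply to every estimator that is an inner product, of length not much more than $n$, between a vector computed without the outcomes and a vector computed without the treatments. We call such estimators *separable*. With error measured throughout by the root mean squared error, the contributions are as follows.

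1. We add irrelevant covariates to the model of [17], so that the outcome regression depends on one unknown block among polynomially many. For $\alpha+\beta>d/2$, we find the exact exponent of the best separable estimator (Theorem 1). It is below $1/2$ on an open set of parameters. In contrast, choosing the block whose adjustment changes the estimate the most gives the rate $n^{-1/2}$ throughout.

2. We show that the phenomenon does not depend on Hölder conditions. For one categorical confounder with about $n^\kappa$ levels, hidden among $J\asymp n^\gamma$ candidates with $\gamma\ge1/3$, the rate $n^{-1/2}$ is attainable for all $\kappa<1$. For separable estimators the threshold is $\kappa=2/3$ (Theorem 2).

3. In the model of [17] itself, with $\beta\ge d/4$ and $\alpha+\beta<d/2$, separable estimators pay a polynomial price for adapting to the smoothness of $b$. Joint tuning pays at most a logarithmic price (Theorem 3).

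4. In a constructed model with exponentially many covariates, the rate $n^{-1/2}$ is attainable while the risk of every separable estimator stays bounded away from zero (Theorem 4).

Section 2 introduces the models and estimators. Section 3 states the results and compares them with earlier work, and Section 4 discusses their limitations. The proofs are in Appendices A–F.

### 1.1. Notation

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. Constants may depend on the fixed parameters of the model. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the covariate distribution, and $\Pi_V$ is the orthogonal projection onto $V$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For numbers $z_m$ and an index set $S$, we put $z_S=\prod_{m\in S}z_m$.

The Hölder ball on $[0,1]^d$ with exponent $\alpha>0$ and radius $M>0$ is $H(\alpha,M)$. We abbreviate
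$$
\bar\alpha=\alpha/d,\qquad \bar\beta=\beta/d,\qquad s=\bar\alpha+\bar\beta .
$$
Bold letters $\mathbf X,\mathbf A,\mathbf Y$ collect the $n$ observations.

## 2. Setup

### 2.1. Motivation and background

The functional $\psi$ is the numerator of the variance-weighted average treatment effect [20], and (1) is the statistic behind the generalised covariance measure [23]. In both applications, many recorded covariates may predict the treatment although few of them matter for the outcome. The following model isolates this feature.

Let $X=(X^{(1)},\dots,X^{(J)})$ consist of independent blocks, each uniform on $[0,1]^d$. The model $\mathcal P^J_{\alpha,\beta}$ contains the laws for which

- $|A|\le1$ and $|Y|\le1$;
- $b(x)=b_0(x^{(l^*)})$ for some $l^*\le J$ and some $b_0\in H(\beta,M)$;
- $p_l(z):=E[A\mid X^{(l)}=z]$ belongs to $H(\alpha,M)$ for every $l\le J$.

For $J=1$ this is the model of [17]. We define the risk by
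$$
R(\hat\psi,\mathcal P)=\sup_{P\in\mathcal P}\big\{E_P(\hat\psi-\psi(P))^2\big\}^{1/2}.
$$
Since $\psi=E[\operatorname{Cov}(A,Y\mid X^{(l^*)})]$, an oracle who knows $l^*$ can discard the other blocks. The oracle then attains the minimax rate for $J=1$, which is $n^{-1/2}\vee n^{-2s/(2s+1)}$ [20, 21].

We also consider a categorical model $\mathcal C^J_k$. Here the $X^{(l)}$ are independent and uniform on $2k$ levels, $|A|,|Y|\le1$, and $b$ depends on a single unknown $X^{(l^*)}$. Nothing further is assumed about $p$ or $b$.

### 2.2. Estimation strategies

#### 2.2.1. Separable estimators

Estimators may use a random seed $\Omega$ that is independent of the data. A rectangle is a set of the form $\{\mathbf A\in E,\ \mathbf Y\in E'\}$.

**Definition 1.** An estimator is *$(r,B)$-separable* if, for each value of $(\mathbf X,\Omega)$, the possible values of $(\mathbf A,\mathbf Y)$ can be partitioned into at most $2^B$ rectangles, on each of which
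$$
\hat\psi=\sum_{t\le r}U_t(\mathbf A)\,W_t(\mathbf Y).
$$
The functions $U_t,W_t$ are arbitrary and may depend on $(\mathbf X,\Omega)$ and on the rectangle. We write $\mathcal S_\delta$ for the class of $(n^{1+\delta},n^\delta)$-separable estimators.

One may picture two analysts who both see the covariates, while only the first sees the treatments and only the second sees the outcomes. They exchange $B$ bits, in any number of rounds, and then each submits a vector of length $r$. The definition includes the following procedures.

*First-order estimators.* Estimator (1) is $(n,0)$-separable whenever $\hat p$ is computed from $(\mathbf X,\mathbf A,\Omega)$ and $\hat b$ from $(\mathbf X,\mathbf Y,\Omega)$. The fits may differ from one observation to the next. Hence cross-fitting and the no, single and double sample splitting schemes of [17] are all covered. Averaging over $m$ splits gives $r=mn$.

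*Outcome-blind weighting.* An estimator $\sum_iU_iY_i$ is $(n,0)$-separable if its weights are chosen without looking at the outcomes, as recommended by Rubin [22].

*Higher-order estimators.* For $\psi$, the higher-order influence function estimators of [20] have the form
$$
\sum_{i,i'}\{A_i-\hat p(X_i)\}\,K_{ii'}\,\{Y_{i'}-\hat b(X_{i'})\}.
$$
If the basis is chosen without the responses, then $K$ depends only on the covariates. With separately trained $\hat p$ and $\hat b$, these estimators are $(n,0)$-separable at every order.

*Double selection.* Suppose that the outcome regression selects at most $m$ terms from a dictionary of polynomial size. Suppose that both responses are then residualized by least squares on the union of the terms selected by the two regressions, as in [2]. The resulting estimator is separable with $r=n$ and $B\lesssim m\log n$.

#### 2.2.2. Plug-in estimators

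Split the sample into folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ with sizes of order $n$. For a function space $V$ with a finite orthonormal basis $(e_m)$, put
$$
\hat p_V=\sum_m\Big\{\frac1{|\mathcal D_1|}\sum_{i\in\mathcal D_1}A_ie_m(X_i)\Big\}e_m,
\qquad
\hat\psi_V=\frac1{|\mathcal D_2|}\sum_{i\in\mathcal D_2}\{A_i-\hat p_V(X_i)\}Y_i.\tag{2}
$$
This is the Newey and Robins plug-in estimator as studied in [17]. Its mirror image exchanges $A$ and $Y$. The fold $\mathcal D_0$ is reserved for choosing $V$.

In the Hölder model we use the boundary-corrected wavelet spaces $V_k$, for $k\in\{2^{jd}:j\ge0\}$, with regularity above $\alpha\vee\beta$. They are nested, contain the constants and satisfy [7, Chapter 4]

- **(P1)** $\|f-\Pi_{V_k}f\|\lesssim k^{-\bar\alpha}$ on $H(\alpha,M)$, and likewise for $\beta$;
- **(P2)** $\dim V_k\lesssim k$, and $\|f\|_\infty\lesssim\sqrt k\,\|f\|$ for $f\in V_k$.

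In the categorical model, $V_k$ is the space of all functions of the $2k$ levels, which also satisfies (P2).

#### 2.2.3. The change-in-estimate rule

Let $\hat\psi_0$ be (2) with $V$ equal to the constants. Let $\hat\psi_l$ be (2) with $V$ equal to the copy of $V_k$ on block $l$. Define
$$
\hat\psi^{\mathrm{CE}}_k=\hat\psi_{\hat l},\qquad \hat l\in\arg\max_{1\le l\le J}|\hat\psi_l-\hat\psi_0| .
$$
This is a nonparametric version of a long-standing rule for confounder selection in epidemiology [8]. The selection step uses treatments and outcomes jointly.

## 3. Main results

We first describe the mechanism informally. At resolution $k$, the function $b$ can have a component of size $k^{-\bar\beta}$, and the outcomes alone cannot locate it when $k^{-2\bar\beta}\lesssim\sqrt k/n$. The function $p$ can have components of size $k^{-\bar\alpha}$ in as many as $L=J\wedge k^{2\bar\alpha}$ blocks, and the treatments alone do not indicate which of them matters.

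Ignoring this resolution leaves a bias of order $k^{-s}$. Adjusting for all $L$ blocks costs a standard deviation of order $\sqrt{Lk}/n$. A joint analysis can avoid both costs, because the covariance between the two fits in a single block is visible far below $\sqrt{Lk}/n$. Our main technical result, Proposition 1, says that a separable estimator must pay one of them.

### 3.1. An unknown continuous confounder

Define
$$
\theta_{\rm all}=\frac{(2-\gamma)(\alpha+\beta)}{2\alpha+2\beta+d},\qquad
\theta_A=\frac{2\alpha+2\beta}{4\alpha+2\beta+d},\qquad
\theta_Y=\frac{2\alpha+2\beta}{4\beta+d},
$$
and let $\theta=\frac12\wedge\max\{\theta_{\rm all},\theta_A,\theta_Y\}$.

**Theorem 1.** *Let $\alpha+\beta>d/2$ and $J\asymp n^\gamma$ with $\gamma>0$. The following statements hold.*

1. *If $k\asymp n/\log^2n$, then $R(\hat\psi_k^{\mathrm{CE}},\mathcal P^J_{\alpha,\beta})\lesssim n^{-1/2}$.*
2. *There is $\delta>0$ such that*
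$$
\inf_{\hat\psi\in\mathcal S_\delta}R(\hat\psi,\mathcal P^J_{\alpha,\beta})\gtrsim n^{-\theta}.
$$
3. *Some $(n,0)$-separable plug-in estimator has risk $\lesssim n^{-\theta}\log^{3/2}n$.*

The three exponents correspond to adjusting for every block, selecting by association with the treatment, and selecting by association with the outcome. By parts 2 and 3, no combination of learners within $\mathcal S_\delta$ has a better exponent than the best of these three strategies. Solving $\theta<1/2$ gives the following.

**Corollary 1.** *In the setting of Theorem 1, the best risk in $\mathcal S_\delta$ exceeds $n^{-1/2}$ by a power of $n$ if and only if*
$$
\alpha<\frac d4,\qquad \beta<\frac d2,\qquad \gamma>1-\frac{d}{2\alpha+2\beta}.
$$

For example, if $d=5$, $\alpha=1$, $\beta=2$ and $\gamma\ge4/13$, the separable exponent is $6/13$. The lower limit on $\gamma$ tends to zero as $\alpha+\beta$ decreases to $d/2$.

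**Remark 1.** The failure does not require interactions in the propensity score. Suppose that $p$ is also assumed to be additive across blocks. Then part 2 holds with $\theta_A$ replaced by $(2\alpha+2\beta)/(3\alpha+2\beta+d)$; see Appendix B.2. The rate $n^{-1/2}$ therefore remains out of reach when the conditions of Corollary 1 hold and $\alpha+2\beta<d$.

### 3.2. An unknown categorical confounder

**Theorem 2.** *Let $k\asymp n^\kappa$ with $0<\kappa<1$, and let $J\asymp n^\gamma$ with $\gamma\ge1/3$. The following statements hold.*

1. *$R(\hat\psi_k^{\mathrm{CE}},\mathcal C^J_k)\lesssim n^{-1/2}$.*
2. *If $\kappa>2/3$, there is $\delta>0$ such that*
$$
\inf_{\hat\psi\in\mathcal S_\delta}R(\hat\psi,\mathcal C^J_k)\gtrsim k^{3/8}n^{-3/4}.
$$
3. *Some $(n,\lceil\log_2J\rceil)$-separable estimator has risk $\lesssim n^{-1/2}+k^{3/8}n^{-3/4}\sqrt{\log n}$.*

The estimator in part 3 is a form of double selection. As $\kappa$ approaches one, the separable exponent falls to $3/8$, while the unrestricted exponent remains $1/2$.

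### 3.3. Unknown smoothness

We now take $J=1$. McGrath and Mukherjee observe that their optimal resolutions depend on $\alpha$ and $\beta$ at low regularity, and they suggest Lepski's method as a route to adaptation. The next result shows that the tuning must then use the two responses jointly.

Let $\mathcal P_\alpha^{0}$ be the part of $\mathcal P^1_{\alpha,\beta}$ on which $b\equiv0$. It is contained in $\mathcal P^1_{\alpha,\beta'}$ for every $\beta'$.

**Theorem 3.** *Let $\beta\ge d/4$ and $\alpha+\beta<d/2$. The following statements hold.*

1. *There is $\delta>0$ such that, uniformly over $\hat\psi\in\mathcal S_\delta$,*
$$
R(\hat\psi,\mathcal P^1_{\alpha,\beta})\gtrsim\big\{n+n^2R(\hat\psi,\mathcal P^0_\alpha)^2\big\}^{-s}.
$$
2. *For $n\le k\lesssim n^{2/(2s+1)}$, the estimator $\hat\psi_{V_k}$ has risk $\lesssim\sqrt k/n$ on $\mathcal P^0_\alpha$ and risk $\lesssim k^{-s}$ on $\mathcal P^1_{\alpha,\beta}$.*
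3. *Some unrestricted estimator has risk $\lesssim n^{-1/2}$ on $\mathcal P^0_\alpha$ and risk $\lesssim(n/\log n)^{-2s/(2s+1)}$ on $\mathcal P^1_{\alpha,\beta}$.*

By parts 1 and 2, data-driven separable tuning offers no better trade-off between these two risks than a resolution fixed in advance. In particular, a separable estimator with rate $n^{-1/2}$ for smooth $b$ has risk at least of order $n^{-s}$ on $\mathcal P^1_{\alpha,\beta}$. This is polynomially worse than the minimax rate. Part 3 is included for contrast; adaptation results of this kind are known [15].

### 3.4. How large the gap can be

**Theorem 4.** *There are $c>0$ and models $\mathcal P_n$, with binary responses and exponentially many binary covariates, for which the following holds. Some estimator has risk $\lesssim n^{-1/2}$, whereas, for large $n$, every $(r,B)$-separable estimator with $r2^B\le e^{cn}$ has risk at least $c$.*

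These models are artificial. They show that the separable risk admits no useful general bound in terms of the minimax risk.

### 3.5. A bias–variance dichotomy for separable estimators

The lower bounds in Theorems 1–3 follow from one inequality. Suppose that the blocks are independent and identically distributed, and that the range of a block is divided into equiprobable cells $C_1,\dots,C_k$. Let $\varphi$ satisfy $|\varphi|\le1$ and have conditional mean zero and conditional second moment $v>0$ on every cell. For $\tau\in\{\pm1\}^k$, let $h_\tau$ equal $\tau_m\varphi$ on $C_m$.

Fix $L\le J$ and $u,w\in(0,1/2]$ with $Lu^2\le1$. For $\sigma=(\sigma_1,\dots,\sigma_L)$ with $\sigma_l\in\{\pm1\}^k$, and for $l\le L$, define
$$
f_\sigma(x)=\frac14\operatorname{Im}\prod_{l'=1}^L\big\{1+\mathrm i\,u\,h_{\sigma_{l'}}(x^{(l')})\big\},
\qquad g_{l,\tau}(x)=w\,h_\tau(x^{(l)}).\tag{3}
$$
The product has modulus at most $e^{1/2}$, and its factors are independent with mean one. This gives three properties:

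- **(F1)** $|f_\sigma|\le1/2$.
- **(F2)** $E[f_\sigma\mid X^{(l)}]=\frac u4h_{\sigma_l}(X^{(l)})$ for $l\le L$, and this conditional mean is zero for $l>L$.
- **(F3)** When $x^{(l)}\in C_m$, the value $f_\sigma(x)$ depends on $\sigma_l$ only through $\sigma_{lm}$, and flipping that sign changes it by at most $u$.

Let $P_{f,g}$ be the following law. Draw $X$ and toss a fair coin. On heads, $A$ and $Y$ are independent signs with means $f(X)$ and $0$. On tails, they are independent signs with means $0$ and $g(X)$. Then
$$
p=f/2,\qquad b=g/2,\qquad \psi=-\langle f,g\rangle/4 .
$$
Let $\mathcal H$ consist of all the laws $P_{f_\sigma,g_{l,\tau}}$, and let $\mathcal H_0$ consist of all the laws $P_{f_\sigma,0}$.

**Proposition 1.** *Put $q=B+2$ and $N=6n/k+10\log_2n$. There is $c>0$, depending only on $v$, with the following property. Suppose that $n\ge1/c$, that $n^2w^4\le k\le n^3$, and that*
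$$
q^2N(u^2\vee w^2)\le c,\qquad \sqrt r\,(q^2Nuw)^3\le c.\tag{4}
$$
*Then every $(r,B)$-separable estimator satisfies*
$$
R(\hat\psi,\mathcal H)\ge c\,uw\qquad\text{or}\qquad R(\hat\psi,\mathcal H_0)\ge c\,\frac{\sqrt{Lk}}n .
$$

The proof compares the mixtures with $\tau=\sigma_l$ and $\tau=-\sigma_l$. These can be far apart in total variation, so the usual testing argument does not apply. We instead expand their difference by degree in $\sigma$. The linear part is small in $L^2$. The remainder can be very large in $L^2$, but it is small as an operator between functions of $\mathbf A$ and functions of $\mathbf Y$. An estimator of small rank therefore has little correlation with it.

### 3.6. Comparison with existing results

#### 3.6.1. McGrath and Mukherjee [17] and related work

The lower bounds of [17] concern specified wavelet learners, and the suboptimality they identify can be removed by changing the estimator, the tuning or the splitting. Our bounds hold for all separately trained learners at once.

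The structure-agnostic bounds of Balakrishnan et al. [1] apply to all estimators, in models where (1) is optimal. Recent papers show that double machine learning with given black-box learners can be improved upon [9, 10, 14]. Here the learners may be designed with full knowledge of the model and of the functional, and the gap remains.

The closest result in spirit is that of Cai and Low [4], who showed that quadratic rules can be rate-suboptimal for a quadratic functional. Our restricted class allows arbitrary nonlinear processing of each response.

#### 3.6.2. Collaborative estimation

The idea that the propensity model should be chosen in light of the outcome is not new. It underlies the change-in-estimate rule [8], collaborative targeted learning [26] and the outcome-adaptive lasso [25]. To our knowledge, it had not been shown that such collaboration is necessary for attaining the minimax rate, against all separately trained competitors. Our results also show that exchanging a short list of selected variables is not enough.

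#### 3.6.3. Proof techniques

Random-sign priors are standard in this area [12, 21], and (3) is a complex Riesz product. Proposition 1 has the form of a constrained risk inequality [3]. Splitting a likelihood ratio by degree follows the low-degree method [13].

The remainder is handled with two tools from communication complexity: the duality between trace and operator norms, as in [24], and hypercontractivity, as in [6]. Hadar et al. [11] study the communication needed to estimate a correlation. In our setting the two parties also receive an exact inner product of length at least $n$ at no cost.

## 4. Discussion

Tuning and sample splitting can repair a first-order estimator when the analyst knows where its bias lies. In the models above, the location of the bias can be learned only from the treatment and outcome data together, and separate training then costs a power of $n$.

The results have several limitations. They concern root mean squared error, the criterion used in [17]. We do not prove lower bounds in probability, and a nonlinear function of separable estimators, such as a median, need not be separable. The upper bounds use independent blocks with a known distribution and a single confounding block, whereas the lower bounds extend automatically to any larger model. The exponent $\delta$ is not optimized, so the exact amount of communication needed is open.

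Finally, our least favorable laws have a conditional covariance that varies with $x$. Whether the same exponents hold under a constant treatment effect is open. The average treatment effect would require a different notion of separability, since its outcome regression is fitted using the treatments.

## Appendix A. Proof of Proposition 1

Write $R=R(\hat\psi,\mathcal H)$ and $R_0=R(\hat\psi,\mathcal H_0)$, and assume that both are finite. Put $\Delta=uwv/16$. By (F2),
$$
\psi(P_{f_\sigma,g_{l,\tau}})=-\frac\Delta k\sum_{m=1}^k\sigma_{lm}\tau_m,\qquad \psi(P_{f_\sigma,0})=0.
$$

Let $I$ be the set of observations whose coin shows heads, and let $\mathcal Z=(\mathbf X,I,\Omega)$. Draw $\sigma$ uniformly, and define laws of $(\sigma,\mathcal Z,\mathbf A,\mathbf Y)$ as follows.

- Under $Q_0$, take $g=0$.
- Under $Q_l$, take $g=g_{l,\tau}$ with $\tau$ uniform and independent of $\sigma$.
- Under $Q_l^\pm$, take $g=g_{l,\pm\sigma_l}$.

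The triple $(\sigma,\mathcal Z,\mathbf A)$ has the same distribution under all these laws. The $L^2$ norm of $\hat\psi$ is at most $R_0$ under $Q_0$, and at most $R+\Delta$ under $Q_l$ and $Q_l^\pm$.

Grouping the observations by their cell in block $l$ gives
$$
\prod_{i\notin I}\{1+Y_ig_{l,\tau}(X_i)\}=D_l\prod_{m=1}^k(1+\tau_m\nu_{lm}).\tag{5}
$$
Here $D_l=dQ_l/dQ_0$, and $\nu_{lm}$ is the posterior mean of $\tau_m$ given $(\mathcal Z,\mathbf Y)$ under $Q_l$. Consequently,
$$
\frac{dQ_l^\pm}{dQ_l}=\prod_m(1\pm\sigma_{lm}\nu_{lm}).
$$
Since $\psi=\mp\Delta$ under $Q_l^\pm$, we obtain
$$
\Delta-R\le\Big|\frac1{2L}\sum_l(E_l^+\hat\psi-E_l^-\hat\psi)\Big|
\le\Big|\frac1L\sum_{l,m}E_l[\hat\psi\,\sigma_{lm}\nu_{lm}]\Big|+\max_l|E_l[\hat\psi K_l]|,\tag{6}
$$
where
$$
K_l=\sum_{|S|\ge3,\ |S|\text{ odd}}\ \prod_{m\in S}\sigma_{lm}\nu_{lm}.
$$

Let $N_{lm}$ count the observations with $X_i^{(l)}\in C_m$, and let $\sigma_{-l}$ denote the signs of the other blocks. Put
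$$
\mu_{lm}=E[\sigma_{lm}\mid\mathcal Z,\sigma_{-l},\mathbf A].
$$
Conditionally on $(\mathcal Z,\sigma_{-l})$, the pair $(\sigma_l,\mathbf A)$ is independent of $\mathbf Y$ under $Q_l$. By (F3), both factor over the cells of block $l$. Hence the $\mu_{lm}$ are conditionally independent and centered, as are the $\nu_{lm}$. Also, the posterior mean of $\prod_{m\in S}\sigma_{lm}$ is $\prod_{m\in S}\mu_{lm}$. By (F1), (F3) and Lemma 1, the conditional norms satisfy
$$
\|\mu_{lm}\|_t^2\le Ctu^2N_{lm},\qquad \|\nu_{lm}\|_t^2\le Ctw^2N_{lm}\qquad(t\ge2).\tag{7}
$$

**Bounding the linear part.** Let $F_{lm}=E[\sigma_{lm}\mid\mathcal Z,\mathbf A]$ and $G_{lm}=D_l\nu_{lm}$. Under $Q_0$, the vector $\mathbf Y$ is independent of everything else. The first term on the right of (6) is therefore $|E_0[\hat\psi\Lambda]|$, where
$$
\Lambda=\frac1L\sum_{l,m}F_{lm}G_{lm}.
$$
Given $I$, the $F_{lm}$ depend only on the observations in $I$, and the $G_{lm}$ only on those outside $I$. The two families are thus conditionally independent under $Q_0$. Jensen's inequality and (7) give
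$$
E_0[F_{lm}^2\mid I]\le E_0[\mu_{lm}^2\mid I]\le Cu^2n/k.
$$

By (5), $G_{lm}$ is the average over $\tau$ of $\tau_m\prod_{i\notin I}\{1+Y_ig_{l,\tau}(X_i)\}$. With $\tau,\tau'$ independent and uniform, it follows that
$$
E_0[G_{lm}G_{l'm'}\mid I]=E\big[\tau_m\tau'_{m'}\{1+\langle g_{l,\tau},g_{l',\tau'}\rangle\}^{n-|I|}\big].
$$
If $l\ne l'$, the inner product is zero and the expectation vanishes. If $l=l'$ and $m\ne m'$, it vanishes because flipping both $\tau_m$ and $\tau'_m$ changes its sign.

In the remaining case, put $z=vw^2/k$ and $\omega_j=\tau_j\tau'_j$. All mixed moments of the $\omega_j$ are nonnegative, so comparing power series gives
$$
E_0[G_{lm}^2\mid I]\le E\big[\omega_me^{nz\sum_j\omega_j}\big]=\tanh(nz)\cosh^k(nz)\le nz\,e^{kn^2z^2/2}\le\frac{2nw^2}k.
$$
The last step uses $n^2w^4\le k$. Summing the $Lk$ diagonal terms and applying the Cauchy–Schwarz inequality yields
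$$
|E_0[\hat\psi\Lambda]|\le CR_0\,\frac{nuw}{\sqrt{Lk}}.\tag{8}
$$

**Bounding the remainder.** Let $\mathcal E_l=\{\max_mN_{lm}\le N\}$. The binomial tail bound gives
$$
P(\mathcal E_l^c)\le k\Big(\frac{en}{kN}\Big)^N\le k2^{-N}\le n^{-7}.
$$

On $\mathcal E_l$, condition on $(\mathcal Z,\sigma_{-l})$. Taking posterior means replaces each $\sigma_{lm}$ in $K_l$ by $\mu_{lm}$. We then apply Lemma 2 with $\lambda=Cq^2u^2N$ and $\lambda'=Cq^2w^2N$. Its hypotheses hold by (7) and the first condition in (4). Averaging over the conditioning gives
$$
|E_l[\hat\psi K_l1_{\mathcal E_l}]|\le C\sqrt r\,(q^2Nuw)^3(R+\Delta).
$$

On $\mathcal E_l^c$, we use $|\nu_{lm}|\le1$ and the fact that $\nu_{lm}=0$ for empty cells. These give
$$
|K_l|\le\frac12\Big(\frac{dQ_l^+}{dQ_l}+\frac{dQ_l^-}{dQ_l}\Big)+n.
$$
Applying the Cauchy–Schwarz inequality under each of the three laws yields
$$
|E_l[\hat\psi K_l1_{\mathcal E_l^c}]|\le(1+n)n^{-7/2}(R+\Delta).
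$$

For small $c$, the two contributions add up to at most $(R+\Delta)/3$. Substituting this and (8) into (6), we find
$$
\frac23\Delta\le\frac43R+C_v\,\Delta\,\frac{nR_0}{\sqrt{Lk}}.
$$
Thus either $R\ge\Delta/4$ or $R_0\ge\sqrt{Lk}/(3C_vn)$. ∎

## Appendix B. Proof of Theorem 1

### B.1. The change-in-estimate rule

By Lemma 3 and (P1), the oracle estimator $\hat\psi_{l^*}$ has risk
$$
\lesssim k^{-s}+n^{-1/2}+\sqrt k/n\lesssim n^{-1/2}.
$$
Put $T_l=\hat\psi_0-\hat\psi_l$. If $\hat l\ne l^*$, then $|T_{l^*}|\le|T_{\hat l}|$. In all cases, therefore,
$$
|\hat\psi^{\rm CE}_k-\hat\psi_{l^*}|\le2\max_{l\ne l^*}|T_l|.
$$
It remains to show that $E\max_{l\ne l^*}T_l^2\lesssim1/n$. We use only (P2), the bound $k\log^2n\lesssim n$ and the polynomial growth of $J$.

Let $V_l^\circ$ be the space of mean-zero functions in the copy of $V_k$ on block $l$. Put $\pi_l=\Pi_{V_l^\circ}p$ and $\hat\pi_l=\hat p_{V_l^\circ}$. These spaces are mutually orthogonal, so $\sum_l\|\pi_l\|^2\le1$. Moreover,
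$$
T_l=\frac1{|\mathcal D_2|}\sum_{i\in\mathcal D_2}\hat\pi_l(X_i)Y_i.
$$
For $l\ne l^*$, the summands are centered given $\mathcal D_1$, and their variance is at most $\|\hat\pi_l\|^2$.

**Strong blocks.** At most $\log n$ blocks satisfy $\|\pi_l\|^2>1/\log n$. Summing over those with $l\ne l^*$ gives
$$
\sum_lET_l^2\lesssim\frac1n\sum_l\Big(\|\pi_l\|^2+\frac kn\Big)\lesssim\frac1n.
$$

**Weak blocks.** Fix an orthonormal basis of each $V_l^\circ$. By (P2), Bernstein's inequality and a union bound, all coefficients of all the $\hat\pi_l-\pi_l$ are $O(\sqrt{\log n/n})$ with probability at least $1-n^{-3}$. On this event, each remaining block satisfies
$$
\|\hat\pi_l\|^2\lesssim\frac1{\log n}+\frac{k\log n}n\lesssim\frac1{\log n}.
$$
Apply Bernstein's inequality again, conditionally on $\mathcal D_1$. Outside a further event of probability $n^{-3}$, all weak blocks $l\ne l^*$ satisfy
$$
|T_l|\lesssim\|\hat\pi_l\|\Big(\sqrt{\frac{\log n}n}+\frac{\sqrt k\log n}n\Big)\lesssim n^{-1/2}.
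$$
Finally, (P2) implies that $|T_l|\lesssim k$ always. The exceptional events thus contribute $O(k^2n^{-3})=O(1/n)$ to the second moment. ∎

### B.2. Proof of the lower bound

Suppose first that $\theta=1/2$. Take $(A,Y)$ to be centered signs, independent of $X$, with $E[AY]=\pm n^{-1/2}/2$. The $n$-sample Kullback–Leibler divergence between these two laws is bounded, so Le Cam's two-point bound gives the claim.

Now suppose that $\theta<1/2$, which forces $\bar\beta<1/2$. Put $\kappa=\theta/s$. Then $\kappa<1$ and
$$
\kappa=\max\Big\{\frac{2-\gamma}{1+2s},\ \frac2{1+4\bar\alpha+2\bar\beta},\ \frac2{1+4\bar\beta}\Big\}.\tag{9}
$$

Choose $k=2^{jd}$ with $n^\kappa\le k\lesssim n^\kappa$, and let the cells be congruent cubes. On each cube, let $\varphi$ be a rescaled copy of a fixed nonzero smooth function that is supported in $(0,1)^d$, is bounded by one and has integral zero. Set
$$
u=c_0k^{-\bar\alpha},\qquad w=c_0k^{-\bar\beta},\qquad L=J\wedge\lfloor k^{2\bar\alpha}\rfloor.
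$$
For small $c_0$, we have $Lu^2\le1$, and (F2) shows that $\mathcal H\cup\mathcal H_0\subset\mathcal P^J_{\alpha,\beta}$. The third term in (9) gives $n^2w^4\le k$. The first two terms give
$$
\sqrt{Lk}/n\gtrsim k^{-s}\asymp uw\asymp n^{-\theta}.
$$
Either alternative in Proposition 1 therefore proves the claim, once we have verified (4).

Since $\kappa<1$, we have $N\asymp n/k$. Thus $Nw^2\lesssim k^{-1/2}$ and $Nu^2\asymp n^{1-\kappa(1+2\bar\alpha)}$. The last exponent is negative, by the second term in (9) and $\bar\beta<1/2$. Next,
$$
\frac2\kappa\le\frac37(1+4\bar\alpha+2\bar\beta)+\frac47(1+4\bar\beta)
=1+\frac{12}7\bar\alpha+\frac{22}7\bar\beta<\frac{12}7(1+s),
$$
again because $\bar\beta<1/2$. Hence $\kappa(1+s)>7/6$, and
$$
\sqrt n\,(Nuw)^3\asymp n^{7/2-3\kappa(1+s)}
$$
is a negative power of $n$. Condition (4) now holds for $r=n^{1+\delta}$, $B=n^\delta$, small $\delta>0$ and large $n$. ∎

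**Proof of Remark 1.** Take $L=J\wedge\lfloor k^{\bar\alpha}\rfloor$ and
$$
f_\sigma(x)=\frac u4\sum_{l\le L}h_{\sigma_l}(x^{(l)}).
$$
This function satisfies (F1)–(F3), which are the only properties of $f_\sigma$ used in Appendix A. Replace the second term in (9) by $2/(1+3\bar\alpha+2\bar\beta)$. This restores the bound $\sqrt{Lk}/n\gtrsim k^{-s}$. It can only increase $\kappa$, so the verification of (4) is unchanged. ∎

### B.3. Proof of the upper bound for separable estimators

Put $k_j=2^{jd}$. Let $\mathcal W_0$ be the mean-zero part of $V_1$. For $j\ge1$, let $\mathcal W_j$ be the orthogonal complement of $V_{k_{j-1}}$ in $V_{k_j}$. Write $\mathcal W_{lj}$ for the copy of $\mathcal W_j$ on block $l$, and $p_{lj},b_{lj}$ for the projections of $p,b$ onto it. Then
$$
\sum_{l,j}\|p_{lj}\|^2\le1,\qquad \|p_{lj}\|\lesssim k_j^{-\bar\alpha},\qquad \|b_{lj}\|\lesssim k_j^{-\bar\beta}\,1\{l=l^*\}.
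$$

We let $V$ be the sum of the constants and some of the $\mathcal W_{lj}$, selected on $\mathcal D_0$. By Lemma 3, the conditional root mean squared error of (2), or of its mirror image, is
$$
\lesssim n^{-1/2}+\frac{\sqrt{\dim V}}n+\sum_{j:\ \mathcal W_{l^*j}\text{ not selected}}\|p_{l^*j}\|\,\|b_{l^*j}\|.\tag{10}
$$
We give three selection rules. The last two use Lemma 4 with $c_2=\gamma+2$. They always have $\dim V\lesssim Jn$, so the exceptional event of that lemma contributes $O(1/n)$ to the mean squared error.

**Adjusting for all blocks.** If $\gamma<2$, select every space with $k_j\le k:=n^{(2-\gamma)/(1+2s)}$. Then $\dim V\lesssim Jk$, and (10) is $O(n^{-1/2}+n^{-\theta_{\rm all}})$.

**Selecting on the outcome.** Screen the spaces with $k_j\le n$, using $Y$ and the thresholds $t_j=C\sqrt{k_j}\log n/n$. Then apply the mirror image of (2). Only spaces in block $l^*$ are selected, so $\dim V\lesssim n$. The sum in (10) is
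$$
\lesssim n^{-s}+\sqrt{\log n}\sum_{k_j\le n}k_j^{-\bar\alpha}\min\{k_j^{-\bar\beta},\,k_j^{1/4}n^{-1/2}\}.
$$
As a function of $k_j\ge1$, the summand is largest either at $1$ or at the crossing point $n^{2/(1+4\bar\beta)}$. It is therefore at most $n^{-1/2}\vee n^{-\theta_Y}$. The risk is thus $O\{(n^{-1/2}\vee n^{-\theta_Y})\log^{3/2}n\}$.

**Selecting on the treatment.** Put $\epsilon=n^{-1/2}\vee n^{-\theta_A}$ and $k=\epsilon^{-1/s}$. Then $k\le n$ and $k^{1+4\bar\alpha+2\bar\beta}\le n^2$. For $1\le x\le k$,
$$
\sqrt x/n\le\epsilon^2x^{2\bar\beta},\qquad x^{1-2\bar\beta}\le n^2\epsilon^4.\tag{11}
$$
Indeed, both inequalities compare powers of $x$, and both hold at $x=1$ and at $x=k$.

Screen the spaces with $k_j\le k$, using $A$ and the thresholds $t_j=C\epsilon^2k_j^{2\bar\beta}\log n$. Then apply (2). The thresholds are admissible in Lemma 4 by the first inequality in (11). By the second,
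$$
\dim V\lesssim1+\sum_{l}\sum_{k_j\le k}\frac{k_j\|p_{lj}\|^2}{t_j}\lesssim1+\max_{k_j\le k}\frac{k_j}{t_j}\lesssim n^2\epsilon^2.
$$
The sum in (10) is
$$
\lesssim k^{-s}+\sum_{k_j\le k}\sqrt{t_j}\,k_j^{-\bar\beta}\lesssim\epsilon\log^{3/2}n.
$$

Each of the three estimators is linear in one response vector, with coefficients computed without that vector. Each is therefore $(n,0)$-separable. Choosing the rule with the largest exponent proves part 3. ∎

## Appendix C. Proof of Theorem 2

The oracle estimator is unbiased in $\mathcal C_k^J$, so Appendix B.1 proves part 1.

**Proof of the lower bound.** Pair the $2k$ levels into $k$ cells, and let $\varphi$ take the values $1$ and $-1$ on each pair. Set
$$
L=\lfloor n^{1/2}k^{-1/4}\rfloor,\qquad u=\tfrac12L^{-1/2},\qquad w=\tfrac12k^{1/4}n^{-1/2}.
$$
Since $\kappa>2/3$, we have $L\le J$ for large $n$. Also $n^2w^4\le k$, and
$$
Nu^2\asymp n^{1/2}k^{-3/4},\qquad Nw^2\asymp k^{-1/2},\qquad \sqrt n\,(Nuw)^3\asymp n^{5/4}k^{-15/8}.
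$$
All three are negative powers of $n$, so (4) holds for small $\delta$. Proposition 1 gives the claim, because
$$
uw\asymp\sqrt{Lk}/n\asymp k^{3/8}n^{-3/4}.
$$

**Proof of the upper bound.** Apply Lemma 4 to the spaces $V_l^\circ$, once with $A$ and once with $Y$. Select the blocks that pass the treatment screen with $t=k^{1/4}n^{-1/2}$, which is admissible for large $n$. Also select the block with the largest outcome statistic. Use (2) on the sum of the constants and the selected spaces.

Given the index of the last block, which takes $\lceil\log_2J\rceil$ bits to send, the estimator is linear in $\mathbf Y$. On the events of Lemma 4, we have $\dim V\lesssim k/t$. If $l^*$ is not selected, then
$$
\|\Pi_{V^\circ_{l^*}}p\|^2\lesssim t,\qquad \|\Pi_{V^\circ_{l^*}}b\|^2\lesssim\sqrt k\log n/n.
$$
The second bound holds because the outcome statistic of $l^*$ is then at most that of a block on which the projection of $b$ is zero.

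The exceptional events are handled as in Appendix B.3. By Lemma 3, the risk is
$$
\lesssim n^{-1/2}+\frac{\sqrt{k/t}}n+\Big(\frac{t\sqrt k\log n}n\Big)^{1/2},
$$
which is the stated bound. ∎

## Appendix D. Proof of Theorem 3

**Proof of the lower bound.** Let $R_0=R(\hat\psi,\mathcal P^0_\alpha)$. If $R_0\ge1$, the claim follows from $\mathcal P_\alpha^0\subset\mathcal P^1_{\alpha,\beta}$.

Otherwise, use the construction of Appendix B.2 with $L=1$. Let $k$ be the smallest power of $2^d$ above $C_1(n+n^2R_0^2)$. Here $C_1\ge1$ is chosen so large that $c\sqrt k/n>R_0$, where $c$ is the constant of Proposition 1. Then $n\le k\lesssim n^2$ and $N\lesssim\log n$. Since $\bar\beta\ge1/4$, we also have $n^2w^4\le n^2/k\le k$.

The quantities $u$, $w$ and $\sqrt n(uw)^3\le n^{1/2-3s}$ are all bounded by negative powers of $n$. Hence (4) holds for small $\delta$. The second alternative in Proposition 1 is excluded by the choice of $k$. The risk on $\mathcal P^1_{\alpha,\beta}$ is therefore $\gtrsim k^{-s}$.

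**Proof of the upper bounds.** Part 2 follows from Lemma 3 and (P1), since the bias vanishes when $b\equiv0$.

For part 3, split the sample into $\lceil8\log n\rceil$ groups. In each group, compute (2) with $k\asymp(n/\log n)^{2/(2s+1)}$, and let $\tilde\psi$ be the median of the results. By Chebyshev's and Hoeffding's inequalities,
$$
|\tilde\psi-\psi|\le t:=C(n/\log n)^{-2s/(2s+1)}
$$
with probability at least $1-1/n$, uniformly over $\mathcal P^1_{\alpha,\beta}$.

Now compute $\hat\psi_{V_k}$ with $k\asymp n$. Project it onto $[\tilde\psi-t,\tilde\psi+t]$ and then onto $[-1,1]$. On the preceding event, the error is at most $2t\wedge|\hat\psi_{V_k}-\psi|$. Off that event, it is at most $2$. Both risk bounds follow. ∎

## Appendix E. Proof of Theorem 4

Let $m=\lceil e^{c_1n}\rceil$ for a small $c_1>0$. The covariates are independent. They consist of $\xi$, which is uniform on $\{0,1\}$, and fair signs $S_j,S'_l,Z_{jl}$ for $j,l\le m$. Let $\mathcal P_n$ consist of the laws $P_{f,g}$ with
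$$
f=\tfrac12\{\xi S_j+(1-\xi)\,t\,Z_{jl'}\},\qquad g=\tfrac12\{\xi S'_l+(1-\xi)\,t'Z_{j'l}\},
$$
where $j,j',l,l'\le m$ and $|t|,|t'|\le1$. Then
$$
\psi=-\frac{tt'}{32}\,1\{j=j',\,l=l'\}=-2\,E[AZ_{jl}]\,E[YZ_{jl}].
$$

**Proof of the upper bound.** We have $E[AS_j]=E[YS'_l]=1/8$, and these moments vanish at all other indices. Maximize their empirical versions on half of the sample. By Hoeffding's inequality, this recovers $(j,l)$ except with exponentially small probability, provided $c_1$ is small. Estimating the two factors of $\psi$ on the other half gives risk $O(n^{-1/2})$.

**Proof of the lower bound.** Let $R$ be the risk of $\hat\psi$. Draw $j=j'$ and $l=l'$ independently and uniformly. Let $Q_t$ be the resulting law with $t'=t>0$, and let $Q_0$ be the law with $t=t'=0$. Define $I$ and $\mathcal Z$ as in Appendix A. Put $\zeta_i=A_i$ for $i\in I$, and $\zeta_i=Y_i$ otherwise. As laws of $(j,l,\mathcal Z,\mathbf A,\mathbf Y)$,
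$$
\frac{dQ_t}{dQ_0}=\sum_{T\subset\{i:\,\xi_i=0\}}(t/2)^{|T|}\zeta_T\,\Gamma_T(j,l),\qquad \Gamma_T(j,l)=\prod_{i\in T}Z_{i,jl}.
$$

Under $Q_0$ and given $\mathcal Z$, the pairs $(j,\mathbf A)$ and $(l,\mathbf Y)$ are independent. Take $U(\mathbf A)$ and $W(\mathbf Y)$ of unit conditional $L^2$ norm, and put
$$
x_j=E_0[U\zeta_{T\cap I}\mid\mathcal Z,j],\qquad y_l=E_0[W\zeta_{T\setminus I}\mid\mathcal Z,l].
$$
The vectors $x$ and $y$ have Euclidean norm at most $\sqrt m$, so
$$
\big|E_0[UW\zeta_T\Gamma_T(j,l)\mid\mathcal Z]\big|=m^{-2}|x^\top\Gamma_Ty|\le\|\Gamma_T\|_{\rm op}/m.
$$
For $T\ne\emptyset$, the matrix $\Gamma_T$ has independent fair-sign entries. Hence
$$
E\|\Gamma_T\|^4_{\rm op}\le E\operatorname{tr}\{(\Gamma_T\Gamma_T^\top)^2\}\le2m^3.
$$

Given $\mathcal Z$, the estimator has rank at most $r2^B$. The sum of its singular values is therefore at most $(r2^B)^{1/2}$ times its conditional $L^2$ norm. Since $\psi=0$ under $Q_0$, we have $E_0\hat\psi^2\le R^2$. Summing over $T\ne\emptyset$ gives
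$$
\frac{t^2}{32}-2R\le|E_t\hat\psi-E_0\hat\psi|\le2R\,(r2^B)^{1/2}e^{tn/2}m^{-1/4}.
$$
Take $t=c_1/8$ and $c\le c_1/8$. The right side is then $o(1)R$, so $R\ge t^2/100$ for large $n$. Decreasing $c$ if necessary completes the proof. ∎

## Appendix F. Technical lemmas

**Lemma 1.** *Let $\varepsilon$ be a fair sign. Given $\varepsilon$, let $Z_1,\dots,Z_N$ be independent signs with means $e_i+\varepsilon d_i$, where $|e_i|+|d_i|\le1/2$ and $|d_i|\le u$. Then $\mu=E[\varepsilon\mid Z_1,\dots,Z_N]$ satisfies $\|\mu\|_t^2\le Ctu^2N$ for all $t\ge2$, with $C$ universal.*

*Proof.* We have $\mu=\tanh(\ell/2)$, where
$$
\ell=\sum_i\log\frac{1+Z_i(e_i+d_i)}{1+Z_i(e_i-d_i)}.
$$
Each summand is at most $4u$ in absolute value. Its conditional mean is, up to sign, a Kullback–Leibler divergence. This is at most $16u^2/3$, by comparison with the $\chi^2$ divergence. Therefore
$$
|\mu|\le\min\{1,6u^2N\}+|\ell-E[\ell\mid\varepsilon]|.
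$$
The first term is at most $u\sqrt{6N}$. The second has $L^t$ norm at most $Cu\sqrt{tN}$, by Hoeffding's inequality. ∎

**Lemma 2.** *Let $\mathbf A$ and $\mathbf Y$ be independent and take finitely many values. Let $\mu_1,\dots,\mu_k$ be independent centered functions of $\mathbf A$, and let $\nu_1,\dots,\nu_k$ be independent centered functions of $\mathbf Y$. Put $q=B+2$, and suppose that, for all $m$,*
$$
(q-1)\|\mu_m\|_q^2\le\lambda\le1,\qquad (q-1)\|\nu_m\|_q^2\le\lambda'\le1.
$$
*Let $K=\sum_S\mu_S\nu_S$, summed over any family of sets with $|S|\ge3$. If $T(\mathbf A,\mathbf Y)$ has rank at most $r$ on each part of a partition into at most $2^B$ rectangles, then*
$$
|E[TK]|\le2\sqrt r\,(\lambda\lambda')^{3/2}\|T\|_2.
$$

*Proof.* We use the following inequality of Rio [19, Proposition 2.1]: if $q\ge2$, $Z,Z'\in L^q$ and $E[Z'\mid Z]=0$, then
$$
\|Z+Z'\|_q^2\le\|Z\|_q^2+(q-1)\|Z'\|_q^2.
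$$
Write a multilinear polynomial in $\mu_1,\dots,\mu_k$ as $P_0+\mu_kP_1$, where $P_0$ and $P_1$ do not involve $\mu_k$. Its squared $L^q$ norm is then at most $\|P_0\|_q^2+\lambda\|P_1\|_q^2$. By induction,
$$
\Big\|\sum_Sa_S\mu_S\Big\|_q^2\le\sum_S\lambda^{|S|}a_S^2.
$$

Let $q'$ be the conjugate exponent of $q$. For a function $U$ of $\mathbf A$, take $a_S=E[U\mu_S]$ when $|S|\ge3$, and $a_S=0$ otherwise. Hölder's inequality gives
$$
\sum_Sa_S^2=E\Big[U\sum_Sa_S\mu_S\Big]\le\|U\|_{q'}\,\lambda^{3/2}\Big(\sum_Sa_S^2\Big)^{1/2}.
$$
The same argument applies to a function $W$ of $\mathbf Y$. By independence and the Cauchy–Schwarz inequality,
$$
|E[UWK]|\le(\lambda\lambda')^{3/2}\|U\|_{q'}\|W\|_{q'}.\tag{12}
$$

Consider a rectangle $\mathcal R=E\times E'$ of the partition. The singular value decomposition gives $T1_{\mathcal R}=\sum_{t\le r}s_tU_tW_t$. Here the $U_t$ are orthonormal and supported on $E$, the $W_t$ are orthonormal and supported on $E'$, and
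$$
\sum_ts_t\le\sqrt r\,\|T1_{\mathcal R}\|_2.
$$
By Hölder's inequality, $\|U_t\|_{q'}\|W_t\|_{q'}\le P(\mathcal R)^{1/2-1/q}$. Summing (12) over $t$ and $\mathcal R$, and applying the Cauchy–Schwarz inequality, gives
$$
|E[TK]|\le\sqrt r\,(\lambda\lambda')^{3/2}\|T\|_2\Big(\sum_{\mathcal R}P(\mathcal R)^{1-2/q}\Big)^{1/2}.
$$
By concavity, the last sum is at most $2^{2B/q}\le4$. ∎

**Lemma 3.** *Suppose that $|A|,|Y|\le1$. For a fixed space $V$, the estimator (2) and its mirror image have bias $\langle p-\Pi_Vp,\,b-\Pi_Vb\rangle$ and variance $\lesssim1/n+\dim V/n^2$.*

*Proof.* We have $E\hat p_V=\Pi_Vp$, which gives the bias. Since $|A|\le1$, the covariance operator of $\hat p_V$ is at most $1/|\mathcal D_1|$ times the identity. Hence
$$
\operatorname{Var}\langle\hat p_V,b\rangle\lesssim1/n,\qquad E\|\hat p_V\|^2\le\|\Pi_Vp\|^2+\dim V/|\mathcal D_1|.
$$
Given $\mathcal D_1$, the estimator has mean $E[AY]-\langle\hat p_V,b\rangle$ and variance $\lesssim(1+\|\hat p_V\|^2)/n$. The law of total variance completes the proof. ∎

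**Lemma 4.** *Let $Z$ be $A$ or $Y$, with $|Z|\le1$, and let $f=E[Z\mid X]$. Fix $c_1,c_2>0$ and at most $n^{c_1}$ finite-dimensional spaces $\mathcal W$. There are statistics $\hat Q_{\mathcal W}$, computed from $(X_i,Z_i)_{i\in\mathcal D_0}$, such that with probability at least $1-n^{-c_2}$, for all $\mathcal W$,*
$$
\big|\hat Q_{\mathcal W}-\|\Pi_{\mathcal W}f\|^2\big|\le\tfrac12\|\Pi_{\mathcal W}f\|^2+t_{\mathcal W},\qquad t_{\mathcal W}=\frac{C\sqrt{\dim\mathcal W}\log n}n.
$$
*Call a threshold $t$ admissible if $t\ge t_{\mathcal W}$, and let the corresponding screen select $\mathcal W$ when $\hat Q_{\mathcal W}>2t$. On the event above, selection implies $\|\Pi_{\mathcal W}f\|^2>2t/3$, and rejection implies $\|\Pi_{\mathcal W}f\|^2\le6t$.*

*Proof.* Divide $\mathcal D_0$ into $m=\lceil8(c_1+c_2)\log n\rceil$ groups, and each group into two halves of size $n'\asymp n/\log n$. In each group, take the inner product of the two projection estimators of $\Pi_{\mathcal W}f$. This is unbiased for $\|\Pi_{\mathcal W}f\|^2$. By the covariance bound in the proof of Lemma 3, its variance is at most
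$$
2\|\Pi_{\mathcal W}f\|^2/n'+\dim\mathcal W/n'^2.
$$

Let $\hat Q_{\mathcal W}$ be the median over the groups. By Chebyshev's and Hoeffding's inequalities, it lies within two standard deviations of the mean except with probability $e^{-m/8}$. A union bound and the inequality $2xy\le x^2/2+2y^2$ give the stated deviation bound. The two implications follow by rearranging it. ∎
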